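\documentclass[aps,pra,groupedaddress]{revtex4}
\usepackage[english]{babel}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{defi}[teo]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}

\begin{document}

\title{A quantum EM algorithm for maximum-likelihood tomography:\\
optimal ascent and global convergence without a stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
\noindent The $R\rho R$ algorithm of quantum tomography imitates the expectation-maximization (EM) algorithm, but it needs a line search to guarantee an increase of the likelihood. In this paper we show that EM has an exact quantum counterpart, $\rho\mapsto\int_0^\infty (I+tR)^{-1}R\rho R\,(I+tR)^{-1}dt$. For all data, this step increases the log-likelihood by at least $\tr(\rho R\log R)$. No update based on $\rho$ and $R$ guarantees more, and no other update guarantees as much. The construction extends to arbitrary linear constraints. For states, processes and detectors, we prove that the iterates converge to a maximum likelihood estimate from every positive definite starting point, even if the estimate is rank deficient. For informationally complete measurements, the error after $k$ steps is $O(k^{-2})$ for all data and decays geometrically for almost all data. For the hedged likelihood we obtain a geometric rate that does not depend on the data. \\
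\\
\noindent PACS number(s): 03.65.Wj
\end{abstract}
\maketitle

\section{Introduction}
Quantum tomography reconstructs a state, a process or a detector from the outcomes of repeated experiments. A standard way to do this is Maximum Likelihood (ML) estimation \cite{hradil1997,hradil2004,fiurasek2001,jezek2003}, which maximizes a concave log-likelihood $F$ over a set of positive semidefinite matrices $\rho$.

When all the matrices are diagonal, the problem is solved by the EM algorithm $\rho\mapsto R\rho$, where $R=\nabla F(\rho)$ \cite{dempster1977,cover1984,vardi1985}. This iteration has no parameters, increases the likelihood at every step and converges to a maximizer. In the quantum problem $R\rho$ is not Hermitian, and the usual substitute is the normalized product $R\rho R$ \cite{hradil2004}. However, this substitute can decrease the likelihood and can cycle. \v{R}eh\'a\v{c}ek, Hradil, Knill and Lvovsky \cite{rehacek2007} therefore replaced $R$ by $I+tR$, with $t$ found by an exact line search. Gon\c{c}alves, Gomes-Ruggiero and Lavor \cite{goncalves2014} showed that an Armijo search is enough for the limit points to satisfy $R\rho=\rho$. At a singular $\rho$ this equation does not imply optimality, as pointed out in \cite{oberender2025}.

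Two later proposals reduce to EM for commuting matrices. The normalized update $\exp(\log\rho+\log R)$ of Lin, Cheng and Li \cite{lin2021} has error at most $(\log d)/k$ at the average of $k$ iterates, in dimension $d$. We will see that it can decrease the likelihood. The Petz update $\rho^{1/2}R\rho^{1/2}$ was proved monotone by Murk, Tan, M\"uller and \v{S}afr\'anek \cite{murk2026}, but it may approach a boundary point that is not optimal \cite{murk2026,sidajaya2026}. Bregman gradient and Frank--Wolfe methods \cite{bauschke2017,lu2018,zhao2023} can be made monotone without a line search, but they do not reduce to EM and their standard rates for this problem are sublinear. The EM framework of \cite{vishnu2025} treats a different problem, that of latent variable models.

In this work we give a quantum iteration that has the three properties of EM listed above. For states it is
\begin{equation}\label{stateem}
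\rho^{+}=\int_0^\infty (I+tR)^{-1}\,R\rho R\,(I+tR)^{-1}\,dt .
\end{equation}
The dilution parameter is integrated out, so there is nothing to select. In an eigenbasis of $R$, with eigenvalues $r_j$, the step reads
\begin{equation}\label{entries}
\rho^+_{jl}=r_jr_l\,\frac{\log r_j-\log r_l}{r_j-r_l}\;\rho_{jl},
\end{equation}
where the factor is $r_j$ if $r_j=r_l$. It costs one diagonalization, and it gives $R\rho$ when $R$ and $\rho$ commute. To first order in $R-I$ it agrees with the point $(R\rho+\rho R)/2$, which appears in the geometric description of the diluted iterations in \cite{goncalves2014} but need not be positive. We prove the following for \eqref{stateem} and for its extension to other feasible sets.
\begin{itemize}
\item Each step increases $F$ by at least an explicit amount, equal to $\tr(\rho R\log R)$ for states (Theorem \ref{ascent}).
\item Among all updates computed from $\rho$ and $R$, this is the only one that maximizes the increase guaranteed over all data (Theorem \ref{optimal}).
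\item For states, processes and detectors, the whole sequence converges to an ML estimate, whatever its rank (Theorem \ref{global}).
\item For complete measurements the error is $O(k^{-2})$, and for almost all data it decays geometrically (Theorem \ref{rates}). For the hedged likelihood the rate is geometric and independent of the data (Theorem \ref{hedged}).
\end{itemize}
To our knowledge, the iteration and these results are new. The proofs of the first two use the variational description of the measured relative entropy due to Berta, Fawzi and Tomamichel \cite{berta2017}. The proof of the third first establishes convergence and then builds a dual certificate. This plan was recently used for linear objectives by Ru, Li, Gao and Jiang \cite{ru2026}.

The rest of the paper has five sections. Section \ref{setting} states the problem and Section \ref{tools} collects the known results that we use. Section \ref{step} constructs the step and proves that it is optimal. Convergence is studied in Section \ref{convergence}. Section \ref{examples} compares the step with earlier ones on a qubit, and Section \ref{final} discusses the scope of the results.

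\section{Maximum likelihood for states, processes and detectors}\label{setting}
In this section we describe one formulation that covers the usual kinds of tomography.

Let $\cH$ be the real space of Hermitian $d\times d$ matrices, $d\ge2$, with a fixed block diagonal pattern. There may be a single block. Eigenvectors of elements of $\cH$ are always chosen inside the blocks, and $\norm{\cdot}$ is the Frobenius norm. Fix a subspace $\cA\subset\cH$ containing $I$, and a matrix $\rho^0\in\cH$ with $\rho^0\succ0$ and $\tr\rho^0=1$. The feasible set is
$$
\cC=\{\rho\in\cH\ |\ \rho\succeq0,\ \tr(\Lambda\rho)=\tr(\Lambda\rho^0)\ \text{for all}\ \Lambda\in\cA\}.
$$
Any positive definite element of $\cC$ can play the role of $\rho^0$. The main cases, with $\rho^0=I/d$, are the following.
\begin{itemize}
\item {\it States.} There is one block and $\cA=\mathbb R I$.
\item {\it Processes.} There is one block and $\cA=\{X\otimes I_{\rm out}\}$. Then $\cC$ consists of the normalized Choi matrices of quantum channels.
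\item {\it Detectors.} There is one block per outcome and $\cA=\{X\oplus\dots\oplus X\}$. Up to a constant factor, the blocks of $\rho$ form a POVM.
\end{itemize}
Multi-time processes, or quantum combs \cite{chiribella2009}, also form a set of this type.

A {\it data set} is a finite family $(E_i,f_i)_{i=1}^m$ of nonzero matrices $E_i\succeq0$ in $\cH$ and frequencies $f_i>0$, with $\sum_if_i=1$ and $\sum_iE_i\succ0$. With $p_i(\rho)=\tr(E_i\rho)$, the ML problem is
\begin{equation}\label{mlprob}
\max_{\rho\in\cC}\ F(\rho),\qquad F(\rho)=\sum_if_i\log p_i(\rho).
\end{equation}
We denote its optimal value by $F^*$. Unobserved outcomes are omitted, and rescaling an $E_i$ only adds a constant to $F$, so we do not ask that the $E_i$ sum to $I$. The gradient
$$
R(\rho)=\sum_i\frac{f_i}{p_i(\rho)}E_i
$$
satisfies $\tr(R(\rho)\rho)=1$, and the condition $\sum_iE_i\succ0$ says that $R(\rho)\succ0$. For states this condition can always be arranged, because every maximizer is supported on the range of $\sum_iE_i$. For other feasible sets it is a standing assumption.

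\begin{defi}
The set $\cC$ is regular if $\Lambda\rho\neq0$ for all $\rho\in\cC$ and all nonzero $\Lambda\in\cA$. The matrices $E_i$ are complete if, together with $\cA$, they span $\cH$.
\end{defi}
Completeness means that the probabilities $p_i(\rho)$ determine $\rho\in\cC$. The sets of states, processes and detectors are regular. Indeed, in these cases $\cA$ is closed under squaring, so $\Lambda\rho=0$ gives $\tr(\Lambda^2\rho^0)=\tr(\Lambda^2\rho)=0$, and then $\Lambda=0$.

\section{Tools from matrix analysis and optimization}\label{tools}
Here we state the known results on which the proofs rely. For $Y\succ0$, the derivative of the matrix logarithm at $Y$ is the linear map
$$
L_Y(X)=\int_0^\infty(Y+tI)^{-1}X(Y+tI)^{-1}dt .
$$
This map is also central in the theory of trace inequalities \cite{sutter2017}. It is self-adjoint, and it preserves positive semidefiniteness and positive definiteness. Since $\int_0^\infty(y+t)^{-2}dt=1/y$, we have
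\begin{equation}\label{commute}
\tr(P\,L_Y(X))=\tr(PY^{-1}X)\qquad\text{whenever } PY=YP.
\end{equation}

\begin{teo}[Operator concavity of the logarithm]
If $Y,Z\succ0$, then
\begin{equation}\label{tangent}
\log Z\preceq\log Y+L_Y(Z-Y).
\end{equation}
If $M_i\succeq0$, $\sum_iM_i=I$ and $q_i>0$, then
\begin{equation}\label{jensen}
\sum_i(\log q_i)M_i\preceq\log\Big(\sum_iq_iM_i\Big).
\end{equation}
\end{teo}
\begin{proof}
See \cite[Chapter V]{bhatia1997} and \cite{hansen2003}.
\end{proof}

\begin{teo}[\L{}ojasiewicz inequality]\label{loj}
Let $G$ be real analytic on an open subset of a real analytic submanifold of a Euclidean space, and let $G$ take the constant value $G_0$ on a compact subset. Then there are $\theta\in(0,1)$ and $C>0$ such that $|G-G_0|^\theta\le C\norm{\operatorname{grad}G}$ on a neighborhood of that compact subset. Here $\operatorname{grad}$ is the gradient along the submanifold.
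\end{teo}
\begin{proof}
For the statement near one point, see \cite{lojasiewicz1965,absil2005}. Cover the compact set by finitely many such neighborhoods on which $|G-G_0|\le1$, and take the largest exponent.
\end{proof}

We will often use the function $\gamma(y)=y-1-\log y$, for $y>0$. From $\gamma(y)=\int_1^y(u-1)u^{-1}du$ we obtain
\begin{equation}\label{gamma}
\gamma(y)\ge\frac{(y-1)^2}{2\max\{1,y\}} .
\end{equation}

\section{The quantum EM step}\label{step}
In this section $\cC$ is arbitrary. We fix a positive definite $\rho\in\cC$ and a positive definite $R\in\cH$ with $\tr(R\rho)=1$. To impose the constraints, we replace the identity in \eqref{stateem} by a multiplier $\Lambda\in\cA$, $\Lambda\succ0$:
\begin{equation}\label{em}
\rho^+=\int_0^\infty(\Lambda+tR)^{-1}\,R\rho R\,(\Lambda+tR)^{-1}\,dt .
\end{equation}
It is convenient to work with
\begin{equation}\label{frame}
\omega=R^{1/2}\rho R^{1/2},\qquad \xi=R^{1/2}\rho^+R^{1/2},\qquad Y=R^{-1/2}\Lambda R^{-1/2}.
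\end{equation}
Then $\omega\succ0$ has unit trace. Because $(\Lambda+tR)^{-1}=R^{-1/2}(Y+tI)^{-1}R^{-1/2}$, equation \eqref{em} becomes
$$
\xi=L_Y(\omega).
$$

\begin{lema}\label{multiplier}
There is exactly one positive definite $\Lambda\in\cA$ for which $\rho^+\in\cC$. It is the minimizer of the strictly convex function $\psi(\Lambda)=\tr(\omega\gamma(Y))$. For this $\Lambda$ we have $\rho^+\succ0$ and $\tr(\Lambda\sigma)=1$ for all $\sigma\in\cC$, and the minimum of $\psi$ is
\begin{equation}\label{Gamma}
\Gamma=\tr(\omega\gamma(Y))=-\tr(\omega\log Y)\ge0 .
\end{equation}
\end{lema}
\begin{proof}
We have $\psi(\Lambda)=\tr(\Lambda\rho)-1-\tr(\omega\log Y)$. The second derivative of $-\tr(\omega\log Y)$ in a direction $W\ne0$ is
$$
2\int_0^\infty\tr\big(\omega(Y+tI)^{-1}W(Y+tI)^{-1}W(Y+tI)^{-1}\big)dt>0,
$$
so $\psi$ is strictly convex. Its sublevel sets are compact, since $\psi\ge\lambda_{\min}(\omega)\tr\gamma(Y)$ and $\gamma$ tends to infinity at $0$ and at $\infty$. Thus $\psi$ has exactly one critical point, its minimizer. The derivative of $\psi$ in the direction $X\in\cA$ is
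$$
\tr(X\rho)-\tr\big(L_Y(\omega)R^{-1/2}XR^{-1/2}\big)=\tr(X(\rho-\rho^+)).
$$
As $\xi\succ0$, we always have $\rho^+\succ0$. Hence $\Lambda$ is critical if and only if $\rho^+\in\cC$. In that case \eqref{commute} gives $\tr(\Lambda\sigma)=\tr(\Lambda\rho^+)=\tr(Y\xi)=\tr\omega=1$ for $\sigma\in\cC$. In particular $\tr(\omega Y)=\tr(\Lambda\rho)=1$, which gives \eqref{Gamma}.
\end{proof}

From here on, $\Lambda$ denotes this multiplier. For states, the lemma forces $\Lambda=I$. Then \eqref{em} is \eqref{stateem}, $Y=R^{-1}$ and $\Gamma=\tr(\rho R\log R)$.

In general, $\Gamma=0$ if and only if $R\in\cA$. When $R=R(\rho)$, this is the condition for the positive definite matrix $\rho$ to solve \eqref{mlprob}. The next theorem therefore gives a strict increase unless $\rho$ is already optimal. For diagonal states it is Cover's inequality \cite{cover1984}.

\begin{teo}[Ascent]\label{ascent}
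For every data set with $R(\rho)=R$,
$$
F(\rho^+)-F(\rho)\ge\Gamma .
$$
\end{teo}
\begin{proof}
Define
\begin{equation}\label{povm}
M_i=\frac{f_i}{p_i(\rho)}R^{-1/2}E_iR^{-1/2},\qquad q_i=\frac{p_i(\rho)}{p_i(\rho^+)},\qquad Z=\sum_iq_iM_i .
\end{equation}
Then $\sum_iM_i=I$, $\tr(M_i\omega)=f_i$ and $\tr(M_i\xi)=f_i/q_i$. Consequently $\tr(Z\xi)=1=\tr(Y\xi)$. Applying \eqref{jensen}, and then \eqref{tangent} and the self-adjointness of $L_Y$, we get
$$
F(\rho)-F(\rho^+)=\sum_if_i\log q_i\le\tr(\omega\log Z)\le\tr(\omega\log Y)+\tr(\xi(Z-Y))=-\Gamma .
$$
\end{proof}

An update that uses only $\rho$ and $R$ must return the same matrix for all data sets with $R(\rho)=R$. Let $\mathcal D(\rho,R)$ be the family of these data sets. We now show that \eqref{em} is the best such update, at every pair $(\rho,R)$.

\begin{teo}[Optimality and uniqueness]\label{optimal}
We have
$$
\max_{\sigma\in\cC}\ \inf_{\mathcal D(\rho,R)}\ \big[F(\sigma)-F(\rho)\big]=\Gamma,
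$$
and $\sigma=\rho^+$ is the only maximizer. Moreover, $\mathcal D(\rho,R)$ contains a data set for which $F^*=F(\rho^+)=F(\rho)+\Gamma$.
\end{teo}
\begin{proof}
Take a positive definite $Z\in\cH$, with spectral decomposition $Z=\sum_jz_ju_ju_j^\dagger$. Associate with it the data
$$
E_j=R^{1/2}u_ju_j^\dagger R^{1/2},\qquad f_j=\tr(E_j\rho)=u_j^\dagger\omega u_j .
$$
The $f_j$ are positive and sum to one, and the gradient at $\rho$ is $\sum_jE_j=R$. So these data belong to $\mathcal D(\rho,R)$. Let $\sigma\in\cC$ and $\zeta=R^{1/2}\sigma R^{1/2}$. The inequality $\log x\le z_jx-1-\log z_j$ gives
$$
F(\sigma)-F(\rho)=\sum_jf_j\log\frac{u_j^\dagger\zeta u_j}{f_j}\le\tr(Z\zeta)-1-\tr(\omega\log Z)\equiv\Theta_\sigma(Z).
$$
By Lemma \ref{multiplier}, $\Theta_\sigma(Y)=\tr(\Lambda\sigma)-1+\Gamma=\Gamma$ for every $\sigma\in\cC$. Thus the data associated with $Z=Y$ satisfy $F^*\le F(\rho)+\Gamma$. Together with Theorem \ref{ascent}, this proves everything except uniqueness.

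The gradient of $\Theta_\sigma$ at $Y$ is $\zeta-\xi$, which is nonzero if $\sigma\ne\rho^+$. In that case some $Z$ near $Y$ has $\Theta_\sigma(Z)<\Gamma$, and its data satisfy $F(\sigma)-F(\rho)<\Gamma$.
\end{proof}

The quantity $-\inf_Z\Theta_\sigma(Z)$ is the measured relative entropy of $\omega$ with respect to $\zeta$ \cite{berta2017}. So the step has the two parts of an EM iteration. The E-step forms the ``complete data'' $\omega$, and the M-step finds the feasible $\sigma$ that fits them best in measured relative entropy.

\section{Convergence of the quantum EM algorithm}\label{convergence}
Repeating the step of Section \ref{step} gives the following method. \\
\ \\
{\bf Algorithm~1} \\
\ \\
{\bf Step 0.} Choose a positive definite $\rho^0\in\cC$ and set $k=0$. \\
\ \\
{\bf Step 1.} Compute $R_k=R(\rho^k)$. \\
\ \\
{\bf Step 2.} Find the multiplier $\Lambda_k$ of Lemma \ref{multiplier} for the pair $(\rho^k,R_k)$. For states, $\Lambda_k=I$. \\
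\ \\
{\bf Step 3.} Compute $\rho^{k+1}$ from \eqref{em}, increase $k$ by one and return to Step 1. \\
\ \\
We write $\omega_k$ and $Y_k$ for the matrices \eqref{frame} at step $k$, and we put
$$
\Delta_k=F(\rho^{k+1})-F(\rho^k),\qquad g_k=\norm{(R_k-\Lambda_k)(\rho^k)^{1/2}} .
$$
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the data, on $\cC$ and on $\rho^0$, but not on $k$.

Each $p_i$ is bounded above on $\cC$, and $F(\rho^k)\ge F(\rho^0)$, so $p_i(\rho^k)\ge c$. Also, $\tr(\Lambda_k\rho^0)=1$. It follows that
\begin{equation}\label{bounds}
cI\preceq R_k\preceq CI,\qquad 0\prec\Lambda_k\preceq CI,\qquad 0\prec Y_k\preceq CI .
\end{equation}
We first show that a small increase of the likelihood implies a small step. Some care is needed because \eqref{bounds} does not keep $Y_k$ away from the singular matrices.

\begin{lema}\label{sufficient}
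For all $k$, we have $g_k^2\le C\Delta_k$ and $\norm{\rho^{k+1}-\rho^k}^2\le C\Delta_k$.
\end{lema}
\begin{proof}
We omit the index $k$. Since $R-\Lambda=R^{1/2}(I-Y)R^{1/2}$, the bounds \eqref{bounds} and \eqref{gamma} give
$$
g^2\le C\tr(\omega(I-Y)^2)\le C\Gamma\le C\Delta .
$$

For the second inequality, put $D_t=(Y+tI)^{-1}-(1+t)^{-1}I$. Expanding $L_Y(\omega)$, we find
$$
\xi=\omega+B\omega+\omega B+N,\qquad B=\int_0^\infty\frac{D_t}{1+t}\,dt,\qquad N=\int_0^\infty D_t\,\omega D_t\,dt\succeq0 .
$$
Here $B=b(Y)$ and $\tr N=\tr(\omega\, n(Y))$, where
$$
b(y)=\frac{\log y}{y-1}-1,\qquad n(y)=\frac1y-1-2b(y)\ge0 .
$$
The function $b$ is convex, being an integral of convex functions, and $b(1)=0$. As $\tr(\omega Y)=1$, the scalar Jensen inequality gives $\tr(\omega B)\ge0$.

Let $s=\tr(\omega B^2)$. The ratio $b^2/n$ tends to $0$ as $y\to0$. The ratio $b^2/\gamma$ is bounded on compact subsets of $(0,\infty)$, by \eqref{gamma}. Since $Y\preceq CI$, for each $\eta>0$ there is a constant $C_\eta$ such that
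\begin{equation}\label{interp}
s\le\eta\tr N+C_\eta\Gamma .
\end{equation}

With $M_i$ as in \eqref{povm}, the ratios $x_i=p_i(\rho^+)/p_i(\rho)=\tr(M_i\xi)/f_i$ can be written as
$$
x_i=1+a_i+n_i,\qquad a_i=\frac{\tr(M_i(B\omega+\omega B))}{f_i},\qquad n_i=\frac{\tr(M_iN)}{f_i}\ge0 .
$$
We have $a_i^2\le Cs$ by the Cauchy--Schwarz inequality, and $1/K\le x_i\le K$ for some $K\ge1$ independent of $k$. We claim that
$$
\log x_i\ge a_i+n_i/K-Ca_i^2 .
$$
If $|a_i|\le1/2$, this follows from $\log x_i\ge\log(1+a_i)+n_i/x_i$ and $\log(1+a_i)\ge a_i-a_i^2$. If $|a_i|>1/2$, we use $n_i\le K+|a_i|$ to get $a_i+n_i/K-\log x_i\le2|a_i|+1+\log K\le Ca_i^2$.

Now multiply the claim by $f_i$ and sum over $i$. Since $\sum_if_ia_i=2\tr(\omega B)\ge0$, we obtain $\Delta\ge\tr N/K-Cs$. Choosing $\eta$ small in \eqref{interp} and using $\Gamma\le\Delta$, we conclude that $\tr N\le C\Delta$ and $s\le C\Delta$. As $\Delta$ is bounded,
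$$
\norm{\rho^+-\rho}\le C\norm{\xi-\omega}\le C(2\sqrt s+\tr N)\le C\sqrt\Delta .
$$
\end{proof}

The next proof uses the finite length argument of \cite{absil2005}.

\begin{prop}\label{limit}
If $\cC$ is regular, then the limits $\rho^*=\lim\rho^k$ and $\Lambda_*=\lim\Lambda_k$ exist, and $R(\rho^*)\rho^*=\Lambda_*\rho^*$.
\end{prop}
\begin{proof}
Let $\cM$ be the set of complex matrices $A$, with the block pattern of $\cH$, such that $AA^\dagger\in\cC$. It is defined by the equations $\tr(A^\dagger\Lambda A)=\tr(\Lambda\rho^0)$, where $\Lambda$ runs over a basis of $\cA$. Their gradients $2\Lambda A$ are linearly independent on $\cM$, by regularity. So $\cM$ is a compact real analytic manifold, with normal space $\{\Lambda A\ |\ \Lambda\in\cA\}$ at $A$. The function $G(A)=F(AA^\dagger)$ is analytic where it is finite, and its Euclidean gradient is $2R(AA^\dagger)A$. Hence $\norm{\operatorname{grad}G(A_k)}\le2g_k$ at $A_k=(\rho^k)^{1/2}$.

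The values $F(\rho^k)$ increase to a limit $F_\infty$. Put $\delta_k=F_\infty-F(\rho^k)$. If some $\delta_k$ vanishes, then $\rho^k$ is eventually constant by Lemma \ref{sufficient}. Suppose that none does. All limit points of $A_k$ lie in the compact set $\{A\in\cM\ |\ G(A)=F_\infty\}$. Theorem \ref{loj} and Lemma \ref{sufficient} then give $\delta_k^\theta\le C\sqrt{\Delta_k}$ for large $k$. By the concavity of $x^{1-\theta}$,
$$
\delta_k^{1-\theta}-\delta_{k+1}^{1-\theta}\ge(1-\theta)\,\delta_k^{-\theta}\Delta_k\ge c\sqrt{\Delta_k}\ge c\norm{\rho^{k+1}-\rho^k}.
$$
The left side is summable, so $\rho^k$ converges.

Finally, $\Lambda_k$ is bounded and $g_k\to0$. Every limit point $\Lambda_*$ therefore satisfies $R(\rho^*)\rho^*=\Lambda_*\rho^*$, and by regularity this equation has at most one solution in $\cA$.
\end{proof}

For states, the equation in Proposition \ref{limit} is the stationarity condition of \cite{goncalves2014}. To obtain optimality we also need $R(\rho^*)\preceq\Lambda_*$. We will show that if this failed, the trace of $\omega_k$ would be unbounded.

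\begin{teo}[Global convergence]\label{global}
Let $\cC$ be regular. For every data set and every positive definite $\rho^0\in\cC$, the sequence generated by Algorithm~1 converges to a solution $\rho^*$ of \eqref{mlprob}. Moreover, $R(\rho^*)\preceq\Lambda_*$.
\end{teo}
\begin{proof}
By Proposition \ref{limit}, $R_k\to R_*=R(\rho^*)$ and $Y_k\to Y_*=R_*^{-1/2}\Lambda_*R_*^{-1/2}\succeq0$. The iteration can be written as $\omega_{k+1}=T_k(\omega_k)$, with the positive linear maps
$$
T_k(X)=W_kL_{Y_k}(X)W_k^\dagger,\qquad W_k=R_{k+1}^{1/2}R_k^{-1/2}\to I .
$$
Suppose that $\mu=\lambda_{\min}(Y_*)<1$. Choose $\mu<\mu_1<\mu_2<1$ such that $Y_*$ has no eigenvalue in $(\mu,\mu_2]$. Let $P_k$ be the spectral projector of $Y_k$ for $(0,\mu_1]$, and let $Q_k=I-P_k$. The $P_k$ converge to a nonzero projector. Fix $\eta>0$ so small that
$$
\mu_1/\mu_2+2\eta\le1-2\eta\qquad\text{and}\qquad 1-2\eta>\mu_1 .
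$$
There is $k_0$ with the following properties for all $k\ge k_0$. The projector $P_k$ is nonzero, $Y_k\succeq\mu_2I$ on the range of $Q_k$, and the matrices $W_k^\dagger P_{k+1}W_k-P_k$ and $W_k^\dagger Q_{k+1}W_k-Q_k$ have norm at most $\eta$.

Let $k\ge k_0$, and let $X\succeq0$ satisfy $\tr(Q_kX)\le\tr(P_kX)$. By \eqref{commute},
$$
u\equiv\tr(P_kL_{Y_k}(X))\ge\frac{\tr(P_kX)}{\mu_1},\qquad \tr(Q_kL_{Y_k}(X))\le\frac{\tr(Q_kX)}{\mu_2}\le\frac{\mu_1}{\mu_2}\,u .
$$
In particular $\tr L_{Y_k}(X)\le2u$, and so
$$
\tr(P_{k+1}T_k(X))\ge(1-2\eta)u,\qquad \tr(Q_{k+1}T_k(X))\le(\mu_1/\mu_2+2\eta)u .
$$
Thus $T_k(X)$ satisfies the hypothesis made on $X$, with $k+1$ in place of $k$, and $\tr(P_{k+1}T_k(X))\ge\frac{1-2\eta}{\mu_1}\tr(P_kX)$.

Start from $X_{k_0}=\lambda_{\min}(\omega_{k_0})P_{k_0}\neq0$ and set $X_{k+1}=T_k(X_k)$. Then $\tr X_k\to\infty$. On the other hand $X_{k_0}\preceq\omega_{k_0}$, and the maps $T_k$ preserve this order, so $\tr X_k\le\tr\omega_k=1$. This contradiction shows that $Y_*\succeq I$, that is, $R_*\preceq\Lambda_*$. By concavity, for every $\sigma\in\cC$,
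$$
F(\sigma)-F(\rho^*)\le\tr(R_*\sigma)-1\le\tr(\Lambda_*\sigma)-1=0 .
$$
\end{proof}

We turn to the speed of convergence. We say that {\it strict complementarity} holds if $\rank\rho^*+\rank(\Lambda_*-R_*)=d$. This allows $\rho^*$ to be singular. The dimension count in part (c) below follows the one used for semidefinite programs in \cite{alizadeh1997}.

\begin{teo}[Rates]\label{rates}
Let $\cC$ be regular, let $E_1,\dots,E_m$ be complete, and put $\delta_k=F^*-F(\rho^k)$.
\begin{enumerate}
\item[(a)] For all frequencies, $\delta_k=O(k^{-2})$ and $\norm{\rho^k-\rho^*}=O(k^{-1})$.
\item[(b)] Under strict complementarity, $\delta_k$ and $\norm{\rho^k-\rho^*}$ are $O(q^k)$ for some $q<1$.
\item[(c)] Strict complementarity holds for all $(f_1,\dots,f_m)$ outside a subset of measure zero of the simplex.
\end{enumerate}
\end{teo}
\begin{proof}
The second derivative of $F$ in a direction $X$ is $-\sum_if_i\tr(E_iX)^2/p_i^2$. By completeness it is at most $-c\norm X^2$ when $X$ is orthogonal to $\cA$. Hence $\rho^*$ is the only solution, and
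\begin{equation}\label{growth}
\norm{\rho^k-\rho^*}^2\le C\delta_k .
\end{equation}
We may assume that every $\delta_k$ is positive. Take $k$ large and omit the index. Let $P$ project onto the range of $\rho^*$, let $Q=I-P$, and define
$$
V=\rho P(P\rho P)^{-1/2},\qquad S=\rho-VV^\dagger,\qquad U=(\rho^*)^{1/2}-V,
$$
with the inverse taken on the range of $P$. The matrix $S$ is a Schur complement, so $S=QSQ\succeq0$. Both $U$ and $S$ are smooth functions of $\rho$ near $\rho^*$, and both vanish at $\rho^*$. By \eqref{growth},
$$
\norm U\le C\sqrt\delta,\qquad \tr S\le C\sqrt\delta .
$$
Put $H=R-\Lambda$, which tends to $H_*=R_*-\Lambda_*\preceq0$. We have $g^2=\norm{HV}^2+\norm{HS^{1/2}}^2$ and $\rho^*-\rho=VU^\dagger+UV^\dagger+UU^\dagger-S$. Since $F$ is concave and $\tr(\Lambda(\rho^*-\rho))=0$,
$$
\delta\le\tr(H(\rho^*-\rho))\le2g\norm U+\norm{H-H_*}\,\norm U^2+g\sqrt{\tr S}.
$$
For large $k$ the middle term is at most $\delta/2$. Therefore
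\begin{equation}\label{master}
\delta\le Cg\big(\sqrt\delta+\sqrt{\tr S}\big).
\end{equation}

(a) Using $\tr S\le C\sqrt\delta$ in \eqref{master} gives $\delta^{3/4}\le Cg$. By Lemma \ref{sufficient}, $\delta_k-\delta_{k+1}\ge c\,\delta_k^{3/2}$. The convexity of $x^{-1/2}$ then gives $\delta_{k+1}^{-1/2}-\delta_k^{-1/2}\ge c/2$ for large $k$. So $\delta_k=O(k^{-2})$, and \eqref{growth} bounds the distance.

(b) Since $H_*\rho^*=0$, strict complementarity says that $H_*$ is invertible on the range of $Q$. Thus $QH^2Q\succeq cQ$ for large $k$, and $g^2\ge\tr(SH^2)\ge c\tr S$. Now \eqref{master} reads $\delta\le Cg\sqrt\delta+Cg^2$, which implies $\delta\le Cg^2$. By Lemma \ref{sufficient}, $\delta_{k+1}\le(1-c)\delta_k$ for large $k$, and \eqref{growth} applies again.

(c) Suppose that strict complementarity fails for the frequencies $f$. Put $\rho=\rho^*$, $Z=\Lambda_*-R_*$ and $w_i=f_i/p_i(\rho^*)$. Then $(\rho,Z,w)$ belongs to the semialgebraic subset of $\cH\times\cH\times\mathbb R^m$ defined by
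\begin{equation}\label{bad}
\rho\in\cC,\qquad Z\rho=0,\qquad \rank\rho+\rank Z<d,\qquad Z+\sum_iw_iE_i\in\cA .
\end{equation}
We bound the dimension of this set. Let $h=\dim\cH$ and $\alpha=\dim\cA$. Fix the ranks of the blocks of $\rho$, for which there are finitely many choices, and let $\kappa=\dim\{Z\in\cH\ |\ Z\rho=0\}$. The positive semidefinite matrices with these ranks form a manifold of dimension $h-\kappa$, whose normal space at $\rho$ is $\{Z\in\cH\ |\ Z\rho=0\}$. By regularity, this space meets $\cA$ only at zero. So the manifold is transversal to the affine constraints, and $\rho$ ranges over a set of dimension at most $h-\kappa-\alpha$.

Given $\rho$, the matrix $Z$ must be singular on $\ker\rho$. This is impossible if $\kappa=0$, and otherwise leaves at most $\kappa-1$ dimensions. Given $Z$, completeness shows that $w$ ranges over an affine space of dimension $m-(h-\alpha)$. The total is at most $m-1$.

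Semialgebraic maps do not increase dimension \cite{bochnak1998}. The image of \eqref{bad} under $(\rho,Z,w)\mapsto(w_ip_i(\rho))_i$ thus has dimension at most $m-1$. It is a cone, because $Z$ and $w$ can be rescaled together. Its intersection with the simplex has dimension at most $m-2$, and it contains all the exceptional frequencies.
\end{proof}

The constants in Theorem \ref{rates} depend on the data. We can remove this dependence for the hedged likelihood of Blume-Kohout \cite{blume2010}, which we normalize as
$$
F_\beta(\rho)=(1-d\beta)F(\rho)+\beta\log\det\rho,\qquad 0<\beta<1/d .
$$
Let $F_\beta^*$ be its maximum on $\cC$. The next theorem needs neither regularity nor completeness, so it also covers quantum combs. Its rate has the same order as that of the Bregman gradient method with the log-determinant kernel \cite{lu2018}.

\begin{teo}[Hedged likelihood]\label{hedged}
Let $\cC$ be arbitrary, and run Algorithm~1 with $R_k=\nabla F_\beta(\rho^k)$. Then, for all $k$,
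$$
F_\beta^*-F_\beta(\rho^{k+1})\le(1-\beta/2)\big(F_\beta^*-F_\beta(\rho^k)\big).
$$
If $\rho^0=I/d$, $0<\varepsilon\le1$ and $\beta=\varepsilon/(4d)$, then $F^*-F(\rho^k)\le\varepsilon$ for all $k\ge\frac{8d}{\varepsilon}\log\frac{5\log d}{\varepsilon}$.
\end{teo}
\begin{proof}
Write $\rho=\rho^k$ and $R=(1-d\beta)\nabla F(\rho)+\beta\rho^{-1}$, so that $\tr(R\rho)=1$. Given a positive definite $\sigma\in\cC$, diagonalize $\rho^{-1/2}\sigma\rho^{-1/2}=\sum_jx_ju_ju_j^\dagger$. Consider the data set formed by the pairs $(E_i,(1-d\beta)f_i)$ and the $d$ pairs $(\rho^{-1/2}u_ju_j^\dagger\rho^{-1/2},\beta)$. Its gradient at $\rho$ is $R$, and its log-likelihood changes by exactly $F_\beta(\sigma)-F_\beta(\rho)$ between $\rho$ and $\sigma$. Taking $\sigma=\rho^+$, Theorem \ref{ascent} gives $F_\beta(\rho^+)-F_\beta(\rho)\ge\Gamma$.

Now let $\sigma$ be the maximizer of $F_\beta$, and put $\delta=F_\beta(\sigma)-F_\beta(\rho)$ and $\mu=\lambda_{\min}(Y)$. We must show that $\Gamma\ge\beta\delta/2$. Both cases below use $\log5>8/5$.

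Suppose first that $\mu\le1/5$. The scalar Jensen inequality for the enlarged data, together with $R\preceq\Lambda/\mu$, gives $\delta\le\log\tr(R\sigma)\le\log(1/\mu)$. From $R\succeq\beta\rho^{-1}$ we get $\omega\succeq\beta I$, and so $\Gamma\ge\beta\gamma(\mu)$. The function $\gamma(y)-\frac12\log(1/y)$ decreases on $(0,1/5]$ and is positive at $1/5$. Hence $\Gamma\ge\beta\delta/2$.

Suppose now that $\mu>1/5$. The function $4\gamma(y)-(1-y)^2/y$ has derivative $(y-1)(3y-1)/y^2$, is positive at $1/5$ and vanishes at $1$. It is therefore nonnegative for $y\ge1/5$, and
$$
v\equiv\norm{\Lambda^{-1/2}(R-\Lambda)\rho^{1/2}}^2=\tr\big(\omega(I-Y)^2Y^{-1}\big)\le4\Gamma .
$$
The positive numbers $\pi_j=u_j^\dagger\rho^{1/2}\Lambda\rho^{1/2}u_j$ satisfy $\sum_j\pi_j=\tr(\Lambda\rho)=1$ and $\sum_j\pi_jx_j=\tr(\Lambda\sigma)=1$. So $\pi_j\le1/\max\{1,x_j\}$, and \eqref{gamma} gives
$$
\chi\equiv\norm{\Lambda^{1/2}(\sigma-\rho)\rho^{-1/2}}^2=\sum_j\pi_j(x_j-1)^2\le2\sum_j\gamma(x_j).
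$$
Since $\log\det\sigma-\log\det\rho=\tr(\rho^{-1}(\sigma-\rho))-\sum_j\gamma(x_j)$, the concavity of $F$ and the Cauchy--Schwarz inequality yield
$$
\delta\le\tr((R-\Lambda)(\sigma-\rho))-\beta\sum_j\gamma(x_j)\le\sqrt{v\chi}-\frac{\beta\chi}{2}\le\frac{v}{2\beta}\le\frac{2\Gamma}{\beta}.
$$
This proves the contraction.

For the last statement, every $\sigma\in\cC$ satisfies $\sigma\preceq d\rho^0$, so $F_\beta^*-F_\beta(\rho^0)\le\log d$. For the stated $k$ we get $F_\beta^*-F_\beta(\rho^k)\le\varepsilon/5$. Let $\rho^*$ solve \eqref{mlprob}. Evaluating $F_\beta$ at $(\rho^k+\rho^*)/2\succeq\rho^k/2$, we find
$$
\frac\varepsilon5\ge\frac{1-d\beta}{2}\big(F^*-F(\rho^k)\big)-d\beta\log2 .
$$
Therefore $F^*-F(\rho^k)\le\frac83\big(\frac15+\frac{\log2}{4}\big)\varepsilon<\varepsilon$.
\end{proof}

\section{Illustrative examples}\label{examples}
We give three examples of qubit state tomography. They compare Algorithm~1 with the $R\rho R$ algorithm, with its fixed dilutions, and with the exponential update.

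The first is the cycle of \cite{rehacek2007}, where the computational basis is measured and the frequencies are $1/3$ and $2/3$. From $\rho^0=I/2$, the $R\rho R$ algorithm alternates between $I/2$ and $\operatorname{diag}(1/5,4/5)$. Here $R_0=\operatorname{diag}(2/3,4/3)$, so Algorithm~1 reaches the solution $\operatorname{diag}(1/3,2/3)$ in one step.

The second example explains why the step has to be a mixture of congruences. Let $\rho$ and $\sigma$ be distinct pure states, and let $R\succ0$ satisfy $\tr(R\rho)=1$. Choose a unit vector $v$ with $\sigma v=0$, so that $\rho v\ne0$. For small $\eta>0$, take
$$
E_1=\eta\,vv^\dagger,\qquad E_2=R-E_1,\qquad f_i=\tr(E_i\rho).
$$
These data have gradient $R$ at $\rho$, and $F(\sigma)=-\infty$. Now consider any update proportional to $\varphi(R)\rho\,\varphi(R)$, with $\varphi$ positive, continuous and strictly increasing. It sends a pure state that does not commute with $R$ to a different pure state. For the data above, by continuity, it decreases the likelihood at all positive definite states near $\rho$. This applies to every fixed dilution $\varphi(r)=1+tr$, and also to $R^{1/2}\rho R^{1/2}$.

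The step \eqref{entries} avoids this by damping the off-diagonal entries of $R^{1/2}\rho R^{1/2}$. For $R=\operatorname{diag}(3/2,1/2)$ and the pure state $\rho$ with all entries $1/2$,
$$
R^{1/2}\rho R^{1/2}=\begin{pmatrix}3/4&\sqrt3/4\\ \sqrt3/4&1/4\end{pmatrix},\qquad
\rho^+=\begin{pmatrix}3/4&\frac38\log3\\ \frac38\log3&1/4\end{pmatrix}.
$$
The off-diagonal entry only drops from about $0.433$ to about $0.412$. Yet the guaranteed increase changes from $-\infty$ to $\Gamma\approx0.131$, since Theorem \ref{ascent} extends to this $\rho$ by continuity.

The third example shows that the update of \cite{lin2021} is not monotone. Let
$$
R=\begin{pmatrix}1&a\\ a&9\end{pmatrix},\qquad b=(\log R)_{12}.
$$
As $a\to0$ we have $b/a\to(\log9)/8>1/4$, so we can fix $a\in(0,1)$ with $4b>a$. For large $\ell$, let $\rho$ and $\sigma$ be the states proportional to $\operatorname{diag}(1,e^{-\ell})$ and to $\exp(\log\rho+\log R)$. The smaller eigenvalue of $\sigma$ is $O(e^{-\ell})$, and its unit eigenvector is $v=(-b/\ell,1)^T+O(\ell^{-2})$. Take $E_1=8vv^\dagger$, $E_2=R-E_1\succ0$ and $f_i=\tr(E_i\rho)/\tr(R\rho)$. The gradient at $\rho$ is a multiple of $R$, so the update sends $\rho$ to $\sigma$. We have
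$$
p_1(\rho)=\frac{8b^2+o(1)}{\ell^2},\qquad p_1(\sigma)=O(e^{-\ell}),\qquad p_2(\rho)=1+O(\ell^{-2}),\qquad p_2(\sigma)=1+\frac{2ab}{\ell}+O(\ell^{-2}).
$$
Hence $F(\sigma)-F(\rho)\le(2ab-8b^2+o(1))/\ell$, which is negative for large $\ell$.

\section{Final remarks}\label{final}
We have shown that asking for the largest guaranteed increase of the likelihood determines a single update, and that this update is a noncommutative EM step. For states, processes and detectors it converges to an ML estimate from any positive definite starting point. It needs no stepsize and never evaluates the likelihood. For states it is given in closed form. For other feasible sets, each step requires a smooth convex minimization in $\dim\cA$ variables, which sees the data only through $R$. Our analysis assumes that this minimization is exact.

Two questions remain open. We have not proved a rate independent of the data for the unhedged iteration, and the bound of Theorem \ref{hedged} has a worse dependence on $d$ than the bound of \cite{lin2021} for averaged iterates. We also do not know whether Theorem \ref{global} holds without regularity.

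\end{document}
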